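# Refining an Inexact Prox-Step Is Exponentially Expensive in General Norms: Matching Dimension-Free Bounds for Minimization with a (δ, L)-Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convex minimization is studied with $T$ calls of an oracle giving a $(\delta,L)$-model at feasible points and $N$ calls of a solver for the auxiliary problem with fixed error $\tilde\delta$. The feasible set is accessible only through these oracles, and the prox-function is given on the whole space. The optimal error, in the worst case over dimensions, norms and prox-functions, is found up to a constant factor whenever it is below the initial scale $LR^2$. In this worst case, $m$ solver calls per step reduce $\tilde\delta$ only by a factor of order $\ln m$. Consequently, gradient sliding can require exponentially many calls, and so can getting far below the error level $\sqrt{L\delta\tilde\delta}$ of the known bounds. For norms whose dual satisfies a Clarkson-type inequality with exponent $q$, the factor is $m^{2/q}$. The upper bounds are attained by a deterministic method, and the lower bounds hold for randomized methods.

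**Keywords:** model of function, fast gradient method, inexact auxiliary problem, lower bound, conditional gradient sliding, non-Euclidean norm

## 1. INTRODUCTION

### 1.1. Motivation

A step of a gradient-type method builds a model of the objective and then minimizes the sum of this model and a Bregman divergence over the feasible set. Gasnikov and Tyurin [1] allow both operations to be inexact, with errors $\delta$ and $\tilde\delta$, respectively. In Section 4.2 of [1], the gradient, intermediate and fast gradient methods are compared through the bounds
$$
O\Big(\frac{LR^2}{N^s}+\frac{L\tilde\delta}{N^{s-1}}+N^{s-1}\delta\Big),\qquad 1\le s\le 2, \tag{1}
$$
which do not depend on the norm (see also [2–4]).

These bounds have two weaknesses. The last two terms always sum to at least $2\sqrt{L\delta\tilde\delta}$. Also, even for $\delta=0$, accuracy $\varepsilon$ takes order $L\tilde\delta/\varepsilon$ models, so acceleration is lost. Both weaknesses would disappear if repeated calls of the same solver could cheaply reduce $\tilde\delta$.

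We determine the cost of this reduction. It depends on a parameter $q\in[2,\infty]$ of the norm, where $q=2$ is the Euclidean case and $q=\infty$ allows all norms. Put
$$
\phi_q(m)=m^{2/q}\ \ (q<\infty),\qquad \phi_\infty(m)=1+\ln m,\qquad 
\eta_K=\frac{\tilde\delta}{\phi_q(N/K)},\qquad \Delta_K^2=\frac{R^2}{K}+\eta_K,
$$
$$
B_q(T,N)=\delta+\min_{1\le K\le \min\{T,N\}}\Big\{\frac{L\Delta_K^2}{K}+\sqrt{L\delta}\,\Delta_K\Big\}, \tag{2}
$$
where $K$ is an integer. In the oracle model of Section 2, let $\mathcal E_q(T,N)$ be the best dimension-free error attainable with $T$ model calls and $N$ solver calls. We prove that
$$
\min\{LR^2,B_q(T,N)\}\lesssim \mathcal E_q(T,N)\lesssim B_q(T,N). \tag{3}
$$
Throughout, $\lesssim$ hides a factor that depends only on $q$ and is absolute for $q=\infty$.

### 1.2. Earlier Work

The closest algorithms are conditional gradient sliding [5] and its universal version [6]. They refine Euclidean prox-steps using a linear minimization oracle, for which a lower bound of order $1/N$ is known [7]. Recent lower bounds treat weak proximal oracles under strong convexity [8] and online learning with linear minimization [9]. Our main concern is $q>2$, and above all $q=\infty$. There the two budgets must be traded against each other even for smooth functions with exact gradients.

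Several ideas are borrowed. The rate $m^{-1/q}$ for sparse convex combinations, and a dual first-order method for finding them, appear in the work of Mirrokni et al. [10]. Our procedure for arbitrary norms is a double oracle scheme. Its analysis uses triangular systems of points and functionals, as in Assos et al. [11], and dyadic averaging in the style of James [12]. The outer method follows [1, 3]. The lower bounds build on the chain functions of Nemirovski and Yudin [13] and their randomization [14].

Section 2 defines the oracles. Sections 3 and 4 prove the upper and lower bounds in (3), and Section 5 applies them. The Appendix checks the condition on the norms and transfers the lower bound for $q=\infty$ to the $\ell_1$-norm.

## 2. THE ORACLES AND THE CLASSES OF NORMS

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. Let the prox-function $d$ be differentiable and 1-strongly convex on $\mathbb R^n$, so that
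$$V(x,u)=d(x)-d(u)-\langle\nabla d(u),x-u\rangle\ge\tfrac12\|x-u\|^2 .$$
We minimize a convex function $F$ on a closed convex set $Q$. The initial point $x_0\in Q$ satisfies $V(x_*,x_0)\le R^2$ for some minimizer $x_*$.

A method knows the norm, $d$, $x_0$, and the numbers $L,R,\tilde\delta>0$ and $\delta\ge0$. It learns about $F$ and $Q$ only from the following two oracles. Other computations are not counted.

**Definition 1.** Given $y$, the *model oracle* reports whether $y\in Q$. If so, it returns a convex function $\psi_y:\mathbb R^n\to\mathbb R$ with
$$
0\le F(x)-\psi_y(x)\le \tfrac L2\|x-y\|^2+\delta\qquad\forall x\in Q. \tag{4}
$$
In the notation of [1], $\psi_y(x)=F_\delta(y)+\psi_\delta(x,y)$.

**Definition 2.** The *solver* receives $\Theta(x)=d(x)-\langle c,x\rangle+\alpha\psi_y(x)$, where $c\in\mathbb R^n$, $\alpha\ge0$, and $\psi_y$ is a model already obtained. It returns $w\in Q$ such that, for some $\xi\in\partial\Theta(w)$, we have $\langle\xi,x-w\rangle\ge-\tilde\delta$ for all $x\in Q$.

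This is the notion of accuracy in [1, Definition 4]. The choice $c=\nabla d(u)$ gives the auxiliary problem of [1] with center $u$, and we also permit $u\notin Q$. Since $\Theta-d$ is convex,
$$
\Theta(x)\ge\Theta(w)+V(x,w)-\tilde\delta\qquad\forall x\in Q. \tag{5}
$$

**Definition 3.** For $2\le q<\infty$, the class $\mathcal N_q$ consists of the norms such that, for all $g,g'$,
$$
\Big(\Big\|\frac{g+g'}2\Big\|_*^q+\Big\|\frac{g-g'}2\Big\|_*^q\Big)^{2/q}\le\frac{\|g\|_*^2+\|g'\|_*^2}{2}. \tag{6}
$$
The class $\mathcal N_\infty$ consists of all norms.

These classes grow with $q$. If $1/p+1/q=1$, then $\mathcal N_q$ contains $\|x\|_p$ and $(\|x'\|_2^2+\|x''\|_p^2)^{1/2}$ (see the Appendix).

**Definition 4.** For $T,N\ge1$, $\mathcal E_q(T,N)$ is the infimum of all $\varepsilon$ with the following property. For every dimension, norm in $\mathcal N_q$, prox-function and initial point, there is a randomized method making at most $T$ model calls and $N$ solver calls that, for all admissible $F$, $Q$ and oracles, returns $\hat x\in Q$ with $F(\hat x)-F(x_*)\le\varepsilon$ with probability at least $2/3$.

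## 3. THE FAST GRADIENT METHOD WITH A REFINED AUXILIARY STEP

Fix $h=\alpha\psi_y$ and a center $u\in\mathbb R^n$.

**Definition 5.** A pair $(w,u^+)\in Q\times\mathbb R^n$ is a *$\mu$-step* for $(h,u)$ if, for all $x\in Q$,
$$
h(w)+\tfrac1{100}\big(\|w-u\|^2+\|w-u^+\|^2\big)+V(x,u^+)\le h(x)+V(x,u)+\mu. \tag{7}
$$

By (5), one solver call gives a $\tilde\delta$-step $(w,w)$. To do better, fix $\beta\ge2$ and put
$$
\eta=\tilde\delta/\beta,\qquad H(x)=h(x)+V(x,u)/\beta,\qquad \mathcal L(x,g)=H(x)-\langle g,x-u\rangle .
$$
To *query* $g$ means to call the solver for $\beta\mathcal L(\cdot,g)$. Denote the answer by $w_g$, reusing it if $g$ recurs, and put $D(g)=\mathcal L(w_g,g)$. By (5),
$$
\mathcal L(x,g)\ge D(g)+V(x,w_g)/\beta-\eta\qquad\forall x\in Q. \tag{8}
$$
Taking $x=w_{g'}$ gives
$$
\begin{aligned}
D(g')&\ge\mathcal L(w_g,g')-\langle g'-g,w_{g'}-w_g\rangle+\tfrac1{2\beta}\|w_{g'}-w_g\|^2-\eta\\
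&\ge\mathcal L(w_g,g')-\tfrac\beta2\|g'-g\|_*^2-\eta .
\end{aligned} \tag{9}
$$

**Lemma 1.** *Suppose that $\bar w\in Q$ and a queried $g$ satisfy*
$$
H(\bar w)+\tfrac1{44}\|\bar w-u\|^2\le D(g)-2\|g\|_*^2+6\eta. \tag{10}
$$
*Then a $7\eta$-step $(\bar w,u^+)$ can be found without further calls.*

**Proof.** Let $u^+$ minimize over $\mathbb R^n$ the function
$$\Phi(x)=D(g)-\eta+\langle g,x-u\rangle+\tfrac1\beta V(x,w_g)+(1-\tfrac1\beta)V(x,u).$$
The function $\Phi-d$ is affine. Together with (8), this gives
$$h(x)+V(x,u)\ge\Phi(x)=\Phi(u^+)+V(x,u^+)\qquad\forall x\in Q.$$
Put $a=\|\bar w-u\|$ and $b=\|u^+-u\|$. Then
$$
\Phi(u^+)\ge D(g)-\eta-\|g\|_*b+\frac{b^2}4\ge D(g)-\eta-2\|g\|_*^2+\frac{b^2}8\ge h(\bar w)+\frac{a^2}{44}+\frac{b^2}8-7\eta .
$$
Finally, $a^2/88+b^2/8\ge(a+b)^2/96\ge\|\bar w-u^+\|^2/96$. ∎

We obtain (10) by dual averaging [15] in the variable $g$.

**Lemma 2.** *Let $Y$ be a subspace and $m\ge1$ an integer. Let $\omega$ be a convex function on $Y$ with $0\le\omega(g)\le m\|g\|_*^2$ and*
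$$
\omega(g)+\omega(g')-2\omega\big(\tfrac{g+g'}2\big)\ge\tfrac\beta2\|g-g'\|_*^2-\tfrac12\big(\|g\|_*^2+\|g'\|_*^2\big). \tag{11}
$$
*Then $m+1$ solver calls give $\bar w\in Q$ and a queried $\hat g\in Y$ such that*
$$
\mathcal L(\bar w,g)-10\|g\|_*^2\le D(\hat g)-8\|\hat g\|_*^2+\eta\qquad\forall g\in Y. \tag{12}
$$

**Proof.** For $k=0,\dots,m$, query a maximizer $g_k$ over $Y$ of
$$\Psi_k(g)=\sum_{i<k}\big(\mathcal L(w_{g_i},g)-9\|g\|_*^2\big)-\omega(g),$$
starting with $g_0=0$. The sum is concave, and $\Psi_k(g_k)\ge\Psi_k((g_k+g)/2)$. Hence $\Psi_k(g_k)-\Psi_k(g)$ is at least the left side of (11) for the pair $g_k,g$. By (9) and (11),
$$
\Psi_{k+1}(g_{k+1})\le\Psi_k(g_k)+D(g_{k+1})+\eta-9\|g_{k+1}\|_*^2+\tfrac12\big(\|g_k\|_*^2+\|g_{k+1}\|_*^2\big).
$$
Summation gives $\Psi_m(g_m)\le\sum_{k=1}^m(D(g_k)-8\|g_k\|_*^2+\eta)$. For $\bar w=\frac1m\sum_{i<m}w_{g_i}$ and every $g\in Y$, convexity gives
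$$\Psi_m(g_m)\ge\Psi_m(g)\ge m\big(\mathcal L(\bar w,g)-10\|g\|_*^2\big).$$
Take for $\hat g$ the $g_k$ with the largest summand. ∎

**Corollary 1.** *For a norm in $\mathcal N_q$ with $q<\infty$, a $7\tilde\delta/\beta$-step can be found in $\lceil\frac q4(2\beta)^{q/2}\rceil+1$ solver calls.*

**Proof.** Take $Y=\mathbb R^n$, $m=\lceil\frac q4(2\beta)^{q/2}\rceil$ and $\omega=m\|\cdot\|_*^2$. Write $S=(\|g\|_*^2+\|g'\|_*^2)/2$ and $\|g-g'\|_*^2=4St$, where $t\in[0,1]$. By (6), the left side of (11) is at least
$$2mS\big(1-(1-t^{q/2})^{2/q}\big)\ge\tfrac{4m}qSt^{q/2}\ge S(2\beta t)^{q/2}\ge S(2\beta t-1).$$
Thus (11) holds. The maximum over $g$ of the left side of (12) is $H(\bar w)+\|\bar w-u\|^2/40$, so Lemma 1 applies. ∎

For an arbitrary norm, we apply Lemma 2 on growing subspaces. Strong convexity of $d$ limits how long they can grow before (10) holds.

**Lemma 3.** *For every norm, a $7\tilde\delta/\beta$-step can be found in $e^{C\beta}$ solver calls, where $C$ is an absolute constant.*

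**Proof.** Put $\nu=\lceil8\beta\rceil$, $E=\lceil\log_{8/7}(5\beta)\rceil$ and $t^*=E2^\nu$. We construct vectors $\xi_t$ in rounds $t=1,\dots,t^*$.

In round $t$, let $Y_t=\operatorname{span}(\xi_1,\dots,\xi_{t-1})$. By John's theorem [16], $Y_t$ has a Euclidean norm with $\|g\|_*\le|g|\le\sqrt t\,\|g\|_*$. Apply Lemma 2 with $\omega=\beta|\cdot|^2$ and $m=\lceil\beta t\rceil$. It gives $z_t\in Q$ and $g_t\in Y_t$ with
$$
\mathcal L(z_t,g)\le W_t+\eta+10\|g\|_*^2\quad\forall g\in Y_t,\qquad W_t:=D(g_t)-8\|g_t\|_*^2. \tag{13}
$$
Let $\xi_t$ maximize $\min_{i\le t}\mathcal L(z_i,\xi)-11\|\xi\|_*^2$ over $\mathbb R^n$. By the minimax theorem, the maximum equals
$$U_t=\min_\lambda\Big\{\sum_{i\le t}\lambda_iH(z_i)+\tfrac1{44}\Big\|\sum_{i\le t}\lambda_iz_i-u\Big\|^2\Big\},$$
where $\lambda$ ranges over the unit simplex. All rounds together use at most $t^*(\beta t^*+2)\le e^{C\beta}$ calls.

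Let $U=U_{t^*}=\min_tU_t$, and let $\bar w$ be the corresponding convex combination. Then $H(\bar w)+\|\bar w-u\|^2/44\le U$. By Lemma 1, it suffices to show that (10) holds for $\bar w$ and some $g_t$. Suppose it does not. Then
$$
\Gamma_t:=U-W_t>6\eta+6\|g_t\|_*^2\qquad\text{for all }t. \tag{14}
$$

*Claim 1: $\Gamma_1\le5\beta\Gamma_t$ for all $t$.* We have $g_1=0$ and $W_1=H(w_0)$. Put $\rho=\|w_0-u\|$. Inequality (8) with $g=0$ and $x=\bar w$ gives
$$\Gamma_1+\eta\ge\frac{\|\bar w-u\|^2}{44}+\frac{\|\bar w-w_0\|^2}{2\beta}\ge\frac{\rho^2}{44+2\beta}.$$
With $g=g_t$ and $x=w_0$, it gives
$$\Gamma_1-\Gamma_t\le\eta+\rho\|g_t\|_*\le\eta+\tfrac12(\Gamma_1+\eta)+(22+\beta)\|g_t\|_*^2 .$$
By (14), $\Gamma_1\le2\Gamma_t+3\eta+(44+2\beta)\|g_t\|_*^2\le\frac{28+\beta}3\Gamma_t\le5\beta\Gamma_t$.

*Claim 2: every window $\{s,\dots,s+2^\nu-1\}\subseteq\{1,\dots,t^*\}$ contains an index $j$ with $\Gamma_j<\frac78\Gamma_s$.* Suppose some window does not. Write $\Gamma=\Gamma_s$, $g=g_s$ and
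$$G(x)=\mathcal L(x,g)-D(g)+\eta .$$
The function $G$ is $1/\beta$-strongly convex, and $G\ge0$ on $Q$ by (8). For $j$ in the window, $g\in Y_j$ and $W_j\le U-\frac78\Gamma=W_s+\frac18\Gamma$. By (13) and (14),
$$
G(z_j)\le\Gamma/8+2\eta+2\|g\|_*^2<\Gamma/2. \tag{15}
$$
For $i\le t<j$ in the window, the definition of $\xi_t$ and (13) give
$$\mathcal L(z_i,\xi_t)\ge U+11\|\xi_t\|_*^2,\qquad\mathcal L(z_j,\xi_t)\le U-\tfrac78\Gamma+\eta+10\|\xi_t\|_*^2 .$$
The difference of the left sides is $G(z_i)-G(z_j)+\langle\xi_t-g,z_j-z_i\rangle$. Using (15) and then (14), we obtain
$$
\langle\xi_t-g,z_j-z_i\rangle\ge\tfrac34\Gamma-3\eta-2\|g\|_*^2+\|\xi_t\|_*^2\ge\tfrac14\Gamma+\tfrac12\|\xi_t-g\|_*^2 .
$$
Average this over $i$ in one block of consecutive indices ending at $t$, and over $j$ in the next block. The means $z',z''$ of the two blocks then satisfy $\|z'-z''\|^2\ge\Gamma/2$. Therefore
$$G\Big(\frac{z'+z''}2\Big)\le\frac{G(z')+G(z'')}2-\frac{\Gamma}{16\beta}.$$
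Apply this at all $\nu$ levels of the dyadic partition of the window. At the mean of the whole window we get $G<\Gamma/2-\nu\Gamma/(16\beta)\le0$, which is impossible. This proves Claim 2.

Starting from $s=1$ and applying Claim 2 $E$ times, we find $t$ with $\Gamma_t<(7/8)^E\Gamma_1\le\Gamma_1/(5\beta)$. This contradicts Claim 1. ∎

We now place the refined step inside an accelerated method.

**Algorithm**

**Input data:** $x_0$, the number of steps $K$, and the step error $\mu$. Put $\Delta^2=R^2/K+\mu$ and
$$t_k=\min\{(k+1)/2,\ 1+10\Delta\sqrt{L/\delta}\},$$
where the second entry is $+\infty$ if $\delta=0$.

**Step 0:** $w_0:=u_0:=x_0$.

**Step $k=1,\dots,K$:** Request the model at
$$y_k:=x_{k-1}+(w_{k-1}-x_{k-1})/t_k .$$
Find a $\mu$-step $(w_k,u_k)$ for $\big(\frac{t_k}{100L}\psi_{y_k},u_{k-1}\big)$, and set
$$x_k:=x_{k-1}+(w_k-x_{k-1})/t_k .$$

**Output:** $\hat x=\sum_kc_kx_k/\sum_kc_k$, where $c_K=t_K^2$ and $c_k=t_k^2-t_{k+1}^2+t_{k+1}$ for $1\le k<K$.

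Since $1\le t_{k+1}\le t_k+\frac12$, the weights $c_k$ are nonnegative. Hence $x_k,y_k,\hat x\in Q$.

**Theorem 1.** *The algorithm satisfies*
$$
F(\hat x)-F(x_*)\le400L\Delta^2/K+30\sqrt{L\delta}\,\Delta+\delta. \tag{16}
$$
*In the setting of Section 2, $\mathcal E_q(T,N)\lesssim B_q(T,N)$ for every $q\in[2,\infty]$, and a deterministic method attains this bound.*

**Proof.** We have $x_k-y_k=(w_k-w_{k-1})/t_k$. By (4) and convexity of the model,
$$
t_k^2F(x_k)\le(t_k^2-t_k)F(x_{k-1})+t_k\psi_{y_k}(w_k)+L\|w_k-u_{k-1}\|^2+L\|w_{k-1}-u_{k-1}\|^2+t_k^2\delta .
$$
Put $\varepsilon_k=F(x_k)-F(x_*)$ and $\Pi_k=100V(x_*,u_k)+\|w_k-u_k\|^2$. Adding (7) at $x=x_*$, multiplied by $100L$, gives
$$t_k^2\varepsilon_k\le(t_k^2-t_k)\varepsilon_{k-1}+L(\Pi_{k-1}-\Pi_k)+100L\mu+t_k^2\delta .$$
Since $t_1=1$, summation yields $\sum c_k\varepsilon_k\le100LK\Delta^2+\delta\sum t_k^2$. Also $\sum c_k=\sum t_k\ge Kt_K/2$, because $t_k/k$ is nonincreasing. The error is thus at most $200L\Delta^2/t_K+t_K\delta$, which implies (16).

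Now choose $K$ optimally in (2), and allow $m=\lfloor N/K\rfloor$ solver calls per step. If $m$ exceeds a constant depending on $q$, Corollary 1 or Lemma 3 gives $\mu\lesssim\tilde\delta/\phi_q(m)\le2\eta_K$. Otherwise, one call gives the same estimate. ∎

## 4. THE LOWER BOUND

### 4.1. The Feasible Set and the Solver

We construct a set whose vertices the solver discloses one at a time. Fix a finite $q_0\in[2,q]$, and put $p=q_0/(q_0-1)$ and $r=\sqrt{\tilde\delta/(2q_0)}$. Let $x=(x',x'')$, where $x'$ has $I$ blocks, $x''$ has $IJ$ blocks, and each block has $n_0$ coordinates. Take $x_0=0$ and
$$
\|x\|^2=\|x'\|_2^2+\|x''\|_p^2,\qquad d(x)=\tfrac12\|x'\|_2^2+\tfrac{q_0-1}2\|x''\|_p^2 . \tag{17}
$$
This $d$ is a prox-function, because $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$ for $1<p\le2$ [17].

Let $e_j$ have entries $\pm n_0^{-1/2}$ on block $j$ of $x'$ and zeros elsewhere. Let $f_i$ have entries $\pm n_0^{-1/p}$ on block $i$ of $x''$ and zeros elsewhere. All signs are independent and uniform. Define
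$$a_j(x)=\langle e_j,x\rangle,\qquad b_i(x)=n_0^{1/p-1/q_0}\langle f_i,x\rangle .$$
Then $b_i(f_i)=1$ and $\|a(x)\|_2\le\|x'\|_2$. By Hölder's inequality, $\|b(x)\|_p\le\|x''\|_p$.

For $0<\sigma\le R/\sqrt I$, put $v_0=z_0=0$ and
$$z_i=\sigma(e_1+\dots+e_{\lceil i/J\rceil}),\qquad v_i=z_i+rf_i\quad(1\le i\le IJ),\qquad P_s=\operatorname{conv}(v_0,\dots,v_s).$$
The indices with $\lceil i/J\rceil=j$ form *stage* $j$. Let $x_*$ be the mean of the vertices of the last stage. Then $a_j(x_*)=\sigma$ and $0\le b_i(x_*)\le r/J$. We always take $J$ large enough that
$$V(x_*,0)=\tfrac12I\sigma^2+\tfrac{q_0-1}2r^2J^{-2/q_0}\le R^2 .$$

In *state* $s<IJ$, the vectors $f_1,\dots,f_s$ and $e_1,\dots,e_{\lceil(s+1)/J\rceil}$ are *exposed*, and the others are *hidden*. For a function $F$ of $(a,b)$, let $F^s$ be obtained by setting the arguments of the hidden vectors to zero.

**Lemma 4.** *Let $F\ge0$ be a convex function of $(a(x),b(x))$ with $F(x_*)=0$, all of whose subgradient linearizations satisfy (4) on the whole space. Let maps $s\mapsto s^+>s$ and $s\mapsto\bar s\ge s$ and numbers $\varepsilon,\zeta>0$ be given. Assume that these data do not depend on $n_0$ or on the signs.*

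*Suppose that every $s$ obtained from $0$ by at most $N$ uses of the first map and $T$ uses of the second satisfies $\bar s<IJ$ and*
$$
F(y)\ge\varepsilon,\qquad F(y)=F^{\bar s}(y)\qquad\text{whenever }\operatorname{dist}(y,P_s)<\zeta. \tag{18}
$$
*Then $\mathcal E_q(T,N)\ge\varepsilon$.*

**Proof.** *The instance.* For small $\rho>0$, put $\rho_i=\rho(1-i/(IJ))$ and
$$Q=\Big\{\sum\lambda_iv_i+\xi:\ \lambda_i\ge0,\ \sum\lambda_i=1,\ \|\xi\|\le\sum\lambda_i\rho_i\Big\}.$$
This compact convex set contains $0$ and $x_*$. The model oracle returns the linearization with the subgradient of least Euclidean norm. The models are affine and known to the method, so each solver call reduces to a call for $d-\langle c,\cdot\rangle$.

Given $c$, the solver takes the minimizer $\lambda$ of least Euclidean norm, over the unit simplex, of
$$
\tfrac12\Big\|\sum\lambda_iz_i\Big\|_2^2-\sum\lambda_i\big(\langle c,v_i\rangle+\rho_i\|c\|_*\big). \tag{19}
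$$
It returns $w=\sum\lambda_i(v_i+\rho_i\xi_c)$. Here $\xi_0=0$, and otherwise $\xi_c$ is the unit vector with $\langle c,\xi_c\rangle=\|c\|_*$.

To check Definition 2, let $x=\sum\lambda_i'v_i+\xi\in Q$, $z=\sum\lambda_iz_i$ and $\tilde z=\sum\lambda'_iz_i$. Optimality in (19) gives $\langle z,\tilde z-z\rangle\ge\langle c,x-w\rangle$. The vectors $z,\tilde z$ have norm at most $R$ and lie within $\rho$ of $w',x'$, respectively. Also $\|w''\|_p,\|x''\|_p\le r+\rho$. Hence
$$\langle\nabla d(w)-c,x-w\rangle\ge-4R\rho-2\rho^2-2(q_0-1)(r+\rho)^2\ge-\tilde\delta$$
for small $\rho$. Fix such a $\rho$ that also satisfies $\rho+2IJ\rho(R+r)/r<\zeta$. Then fix $\gamma>0$ with
$$\gamma(I\sigma+2r)<\rho/(IJ),\qquad\gamma(R+r+\rho)\le\rho .$$

*Generic requests.* In state $s$, call $c$ *generic* if $|\langle c,v\rangle|\le\gamma\|c\|_*$ for every hidden vector $v$. Call a point $y$ *generic* if $|b_i(y)|\le\gamma\|y\|$ for all $i>s$.

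If $c\ne0$ is generic and $i>s+1$, then
$$\langle c,v_i-v_{s+1}\rangle\le\gamma(I\sigma+2r)\|c\|_*<(\rho_{s+1}-\rho_i)\|c\|_* .$$
Moving weight from $i$ to $s+1$ thus strictly decreases the linear part of (19), and it does not increase the quadratic part. So the answer is unchanged if (19) is restricted to the indices $0,\dots,s+1$. The same holds for $c=0$, where the answer is $0$.

If $y=\sum\lambda_iv_i+\xi\in Q$ is generic, then $r\lambda_i\le|b_i(y)|+\rho\le2\rho$ for $i>s$. Moving these weights to $v_0$ shows that $\operatorname{dist}(y,P_s)<\zeta$. By (18), $F(y)\ge\varepsilon$, and the oracle's answer at $y$ is determined by $F^{\bar s}$.

*Simulation.* Fix the method's random seed and a string of $T$ bits. Define a simulated run starting in state $0$ as follows.

- A solver call in state $s$ is answered using the restricted problem (19), and the state becomes $s^+$.
- The $k$th model call, made in state $s$, is answered by "infeasible" or by the linearization of $F^{\bar s}$, according to the $k$th bit. The state becomes $\bar s$.

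If the method is undefined on a history, it stops and outputs $0$. We count the output as a final request.

For fixed $k$ and $s$, consider the event that request $k$ is made in state $s$. This event, and the request on this event, depend only on the vectors exposed in state $s$. They are therefore independent of the hidden signs.

Each quantity tested for genericity is a linear combination of these signs. Its coefficient vector has Euclidean norm at most $n_0^{-1/2}\|c\|_*$ or $n_0^{-1/q_0}\|y\|$. By Hoeffding's inequality, each test fails with probability at most $2\exp(-\gamma^2n_0^{2/q_0}/2)$. The number of tests, over all bit strings, $k$ and $s$, does not depend on $n_0$. So for large $n_0$, independent of the method, all requests in all simulated runs are generic with probability at least $1/2$.

On this event, induction shows that the actual run equals the simulated run for the actual membership answers. Its output is infeasible or has $F\ge\varepsilon$. Averaging over the seed, we find signs for which this happens with probability at least $1/2$. ∎

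### 4.2. The Objective Functions

**Lemma 5.** *Let $T'=\min\{T,N\}$, $1\le K\le N$ and $\mathcal E=\mathcal E_q(T,N)$. Then*

(a) $\mathcal E\gtrsim\min\{LR^2,\ L\eta_{T'}/T'\}$;

(b) $\mathcal E\gtrsim\min\{LR^2,\ L\eta_K/K,\ \sqrt{L\delta\eta_K}\}$;

(c) $\mathcal E\gtrsim\min\{R\sqrt{L\delta/K},\ \sqrt{L\delta\eta_K}\}$;

(d) $\mathcal E\gtrsim LR^2/T'^2+R\sqrt{L\delta/T'}+\delta$.

**Proof.** In (a), set $K=T'$. In (a)–(c), let $m=\lceil N/K\rceil$. Take $q_0=q$ if $q<\infty$, and $q_0=2+2\ln m$ otherwise. Then $\theta:=rm^{-1/q_0}$ satisfies $\theta^2\ge\eta_K/(4q)$ in the first case and $\theta^2\ge\eta_K/(8e)$ in the second. In (b) and (c) we may assume $\delta>0$.

The functions below contain a threshold $\tau>0$. We estimate them on $P_s$ at $\tau=0$. We then choose, in this order, $\tau$ small, $J$ large and $\zeta$ small. By continuity, at least half of the estimate survives on the neighborhood in (18). Taking $J\ge mr/\tau$ ensures $F(x_*)=0$.

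(a) Let $I=1$ and $\sigma=R$. Split the first $2Km$ indices into consecutive groups $G_1,\dots,G_{2K}$ of size $m$, and put
$$F=\frac L2(R-a_1)^2+\frac L2\sum_{k=1}^{2K}\Big(m^{-1/q_0}\sum_{i\in G_k}b_i-\tau\Big)_+^2 .$$
By Hölder's inequality and $p\le2$, we have $\sum_k(m^{-1/q_0}\sum_{G_k}b_i)^2\le\|b\|_p^2$. Hence (4) holds even with $\delta=0$.

Take $s^+=s+1$ and $\bar s=m\lceil s/m\rceil$, so that a model call exposes the rest of the current group. Reachable states satisfy $s\le N+T(m-1)\le2Km$. The terms of the groups after $\bar s$ vanish near $P_s$, so $F=F^{\bar s}$ there. If a point of $P_s$ puts total weight $\Lambda$ on $v_1,\dots,v_s$, then at $\tau=0$,
$$F\ge\frac{LR^2}2(1-\Lambda)^2+\frac{L\theta^2\Lambda^2}{4K}\ge\min\Big\{\frac{LR^2}8,\frac{L\theta^2}{16K}\Big\}.$$
Lemma 4 gives (a).

(b) Let $I=1$, $\sigma=R$, $s^+=s+1$, $\bar s=s$, and
$$F=\frac L2(R-a_1)^2+\kappa\sum_{i\le N}(b_i-\tau)_+^p,\qquad\kappa=(L/2)^{p/2}\delta^{1-p/2}.$$
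The linearization error of $t\mapsto t_+^p$ over an increment $v$ is at most $|v|^p$. Also $\kappa t^p\le Lt^2/2+\delta$ for $t\ge0$. Thus (4) holds, and the threshold gives $F=F^s$ near $P_s$.

Define $\Lambda$ as in (a). Since $s\le N\le Km$, the second term at $\tau=0$ is at least
$$\kappa(r\Lambda)^p(Km)^{1-p}=2^{-p/2}\Lambda^p\,(L\theta^2/K)^{p-1}\big(\theta\sqrt{L\delta}\big)^{2-p}.$$
Considering $\Lambda\le1/2$ and $\Lambda>1/2$ separately gives $F\ge\frac18\min\{LR^2,L\theta^2/K,\theta\sqrt{L\delta}\}$ on $P_s$. Lemma 4 gives (b).

(c) Let $I=K+1$, $\sigma=\min\{R/\sqrt I,\theta\}$ and $\sigma_j=\sigma(1-\frac{j-1}{2I})$. Put
$$F=\tfrac12\sqrt{L\delta}\,\max\{0,\chi_1,\dots,\chi_I\},\qquad\chi_j=\sigma_j-a_j+\Big(\sum_{i\text{ in stage }j}(b_i-\tau)_+^p\Big)^{1/p}.$$
This function is $\sqrt{L\delta/2}$-Lipschitz. Its linearization error at distance $t$ is at most $\sqrt{2L\delta}\,t\le Lt^2/2+\delta$.

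Use the states $s=(j-1)J+i$ with $0\le i<m\le J$. Let $s^+$ be the next such state, and let $\bar s=s$. Since $N\le Km$, reachable states have $j\le I$.

If a point of $P_s$ puts weight $\Lambda$ on stage $j$, then $a_j=\sigma\Lambda$. Fewer than $m$ vertices of this stage are involved, so at $\tau=0$,
$$\chi_j\ge\sigma_j-\sigma\Lambda+\theta\Lambda\ge\sigma_j>\sigma/2 .$$
For $l>j$, we have $\chi_l=\sigma_l\le\sigma_j-\sigma/(2I)$. Thus the later pieces are inactive near $P_s$, and $F=F^s$ there. Lemma 4 gives $\mathcal E\gtrsim\sigma\sqrt{L\delta}$.

(d) These terms are classical, but we need them for both budgets. Let $q_0=2$, $I=T'+1$, $\sigma=R/\sqrt I$ and $a_0\equiv\sigma$. With $\sigma_j$ as in (c), consider
$$\frac L8\sum_{j=1}^I\Big(a_{j-1}-a_j-\frac\sigma{4I}\Big)_+^2\qquad\text{and}\qquad\tfrac12\sqrt{L\delta}\,\max_j(\sigma_j-a_j)_+ .$$
Their linearizations satisfy (4), and both functions vanish when all $a_j=\sigma$. On the region
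$$
|a_l|<\sigma/(8I)\quad\text{for all }l\ge j, \tag{20}
$$
they do not depend on $a_{j+1},\dots,a_I$. There they are at least $L\sigma^2/(32I)$ and $\sigma\sqrt{L\delta}/4$, respectively. The first estimate follows by telescoping and the Cauchy–Schwarz inequality.

If $T'=N$, apply Lemma 4 with $s^+=s+J$ and $\bar s=s$.

If $T'=T$, let $Q$ be the Euclidean ball of radius $R$ with an exact solver, which gives no new information. Simulate the $j$th model call with $a_{j+1},\dots,a_I$ set to zero. Then the $j$th model request depends only on $e_1,\dots,e_{j-1}$, and we count the output as request $I$. By Hoeffding's inequality, for large $n_0$ all feasible requests satisfy their conditions (20) with probability at least $1/2$. On this event the simulation is the actual run, and the two estimates apply to its output.

Finally, take $Q=[-R,R]$, $F(x)=\frac\delta2(1\pm x/R)$ and $\psi_y\equiv0$. The two signs are indistinguishable, so $\mathcal E\ge\delta/2$. ∎

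**Theorem 2.** *In the setting of Section 2, for all $q\in[2,\infty]$ and $T,N\ge1$,*
$$\mathcal E_q(T,N)\gtrsim\min\{LR^2,B_q(T,N)\}.$$
*The bound holds even if all models are affine.*

**Proof.** Put
$$X_K=\frac{LR^2}{K^2}+R\sqrt{\frac{L\delta}K}+\frac{L\eta_K}K,\qquad Z_K=\sqrt{L\delta\eta_K}.$$
Then $B_q\le\delta+X_K+Z_K$ for every $K\le T'$. If $X_{T'}\ge Z_{T'}$, the result follows from (a) and (d).

Otherwise, let $K$ be the least index with $X_K<Z_K$. Then $R^2/K<\eta_K$, so the first term of $X_K$ is smaller than the third. By (b) and (c), $\mathcal E\gtrsim\min\{LR^2,X_K\}$.

If $K>1$, then $\eta_{K-1}\le\eta_K$ gives $B_q\le\delta+2X_{K-1}\le\delta+8X_K$. If $K=1$, then $L\eta_1<Z_1$ implies $Z_1<\delta$, so $B_q\le3\delta$. In both cases, $\mathcal E\gtrsim\delta$ completes the proof. ∎

## 5. CONSEQUENCES

### 5.1. The Fast Gradient Method

Let $\delta=0$ and $T\le N$. Since $K\phi_q(N/K)$ is nondecreasing in $K$, the minimum in (2) is attained at $K=T$. For $q=\infty$ and $q<\infty$, respectively, the optimal error has order
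$$
\frac{LR^2}{T^2}+\frac{L\tilde\delta}{T\,(1+\ln(N/T))}\qquad\text{and}\qquad\frac{LR^2}{T^2}+\frac{L\tilde\delta}{T^{1-2/q}N^{2/q}}, \tag{21}
$$
provided that these quantities are $O(LR^2)$. In particular, for $\delta=0$ the bound of [1, Theorem 2] is optimal at $N=T$. In the worst case over norms, polynomially many additional solver calls improve it by at most a logarithm.

### 5.2. The Conditional Gradient Method

As noted in [1, Section 4.4], linear minimization over $Q$ is a solver whose error is of the order of $\sup_{Q\times Q}V$, for centers in $Q$. Take $\tilde\delta=R^2$ in (21). The accelerated error $O(LR^2/T^2)$ then costs order $T^{1+q/2}$ solver calls for finite $q$, and $e^{\Theta(T)}$ calls for $q=\infty$. For $q=2$, this is the count of conditional gradient sliding [5].

These lower bounds also hold for an exact linear minimization oracle, with gradients available only on $Q$. In example (a), $V=O(R^2+\tilde\delta)$ on $Q\times Q$. Deleting the quadratic term in (19), and answering $0$ to $c=0$, gives exact linear optimization over $Q$. The rest of the argument is unchanged. Thus no version of sliding in this model keeps the accelerated rate for all norms and dimensions with a number of linear minimizations polynomial in $T$.

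### 5.3. The Error Level $\sqrt{L\delta\tilde\delta}$

The methods of [1] can stall at this level even in the Euclidean plane. We adapt Nesterov's example [18]. Let $Q$ be the disk of radius $\rho=\sqrt{\tilde\delta}/2$ about $x_0=0$, let $d=\frac12\|\cdot\|_2^2$, and let
$$F(x)=\sqrt{L\delta}\max\{x^{(1)},x^{(2)}\}.$$
An active linear piece satisfies (4). For centers in $Q$, the solver may return the minimizer of this piece. All convex combinations of $x_0$ and the answers then lie in the triangle with vertices $0$, $(-\rho,0)$ and $(0,-\rho)$. There the error exceeds $0.1\sqrt{L\delta\tilde\delta}$.

Our method passes this level when $\delta$ is small. For any norm and $\varepsilon\ge C\delta$, Theorem 1 gives accuracy $\varepsilon$ with
$$T=\Big\lceil C\Big(\sqrt{\frac{LR^2}\varepsilon}+\frac{L\tilde\delta}\varepsilon+\frac{L\delta R^2}{\varepsilon^2}\Big)\Big\rceil,\qquad N=T\Big\lceil\exp\frac{CL\delta\tilde\delta}{\varepsilon^2}\Big\rceil .$$
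The exponential cannot be avoided. Indeed, $B_\infty\ge\sqrt{L\delta\tilde\delta/(1+\ln N)}$. By Theorem 2, guaranteeing accuracy $\varepsilon<cLR^2$ for all norms requires
$$1+\ln N\ge c\,L\delta\tilde\delta/\varepsilon^2,$$
whatever the finite budget $T$. Here $c,C>0$ are absolute constants.

### 5.4. Nonsmooth Problems

Suppose that the oracle returns values and subgradients of dual norm at most $M$ on $Q$. The linearization is then a $(2M^2/L,L)$-model for every $L>0$. Taking $L=M/\Delta$ in (16) gives error $\lesssim M\Delta_K$ for each $K\le\min\{T,N\}$. Example (c) with $L\delta=2M^2$ gives the lower bound $\gtrsim M\min\{R/\sqrt K,\sqrt{\eta_K}\}$.

Let $\tilde\delta=R^2$ and $T=N$. Taking $K=\lceil N^{2/(q+2)}\rceil$ for finite $q$ and $K=\lceil\sqrt N\rceil$ for $q=\infty$, we obtain the optimal orders
$$MR\,N^{-1/(q+2)}\qquad\text{and}\qquad MR/\sqrt{1+\ln N}.$$

## 6. CONCLUSIONS

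The bounds of [1] can be improved without a more accurate solver, and (3) gives the extent of the improvement for every pair of budgets, at errors below $LR^2$. The gain in the solver error is a power of the number of calls per step for norms in $\mathcal N_q$, $q<\infty$. It is only logarithmic in the worst case over all norms.

These results concern oracle calls, and we have not bounded the arithmetic cost of the inner procedures. The lower bounds need large dimension: in dimension $n$, Lemmas 1 and 2 with John's theorem give a $7\tilde\delta/\beta$-step in $\lceil\beta n\rceil+1$ calls. The sharp dependence on $n$, and the case of models available outside $Q$, are not determined here.

## APPENDIX

*The condition on the norms.* For Euclidean norms, (6) follows from the parallelogram law. For the dual norm $\|\cdot\|_q$, sum the scalar inequalities
$$\Big|\frac{g_i+g_i'}2\Big|^q+\Big|\frac{g_i-g_i'}2\Big|^q\le\Big(\frac{g_i^2+g_i'^2}2\Big)^{q/2}$$
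and apply the triangle inequality in $\ell_{q/2}$. The left side of (6) is the $\ell_{q/2}$-norm of a pair of squared norms. It is therefore nonincreasing in $q$, and (6) is preserved when squared norms are added. This covers (17).

*The $\ell_1$-norm.* Theorem 2 for $q=\infty$ remains true if only $\ell_1$-norms are allowed, with arbitrary prox-functions. For $1\le p\le2$, every finite-dimensional $\ell_p$ embeds in some $\ell_1^{n'}$ with distortion arbitrarily close to one [16]. Hence, for each norm used in Section 4, there is a linear map $A$ into some $\mathbb R^{n'}$ with $\|x\|\le\|Ax\|_1\le2\|x\|$.

Write $z=Ax+\xi$, with $\xi$ orthogonal to the range of $A$. The function $8d(x)+n'\|\xi\|_2^2$ is 1-strongly convex in $\|z\|_1$, since $\frac12\|z\|_1^2\le4\|x\|^2+n'\|\xi\|_2^2$. The map $A$ carries each instance and its oracles to an $\ell_1$-instance with parameters $L$, $\delta$, $8R^2$ and $8\tilde\delta$. Each call to the new oracles is simulated by at most one call to the old ones. Only the absolute constant in Theorem 2 changes.

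## REFERENCES

1. A. V. Gasnikov and A. I. Tyurin, "Fast gradient descent for convex minimization problems with an oracle producing a (δ, L)-model of function at the requested point," Comput. Math. Math. Phys. **59**, 1085–1097 (2019).
2. O. Devolder, F. Glineur, and Yu. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," Math. Program. **146**, 37–75 (2014).
3. O. Devolder, F. Glineur, and Yu. Nesterov, "Intermediate gradient methods for smooth convex problems with inexact oracle," CORE Discussion Paper 2013/17.
4. D. Kamzolov, P. Dvurechensky, and A. Gasnikov, "Universal intermediate gradient method for convex problems with inexact oracle," arXiv:1712.06036.
5. G. Lan and Y. Zhou, "Conditional gradient sliding for convex optimization," SIAM J. Optim. **26**, 1379–1409 (2016).
6. Y. Ouyang and T. Squires, "Universal conditional gradient sliding for convex optimization," arXiv:2103.11026.
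7. M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," in *Proc. ICML*, 2013, pp. 427–435.
8. D. Garber, "Complexities of weak proximal oracle methods for composite convex optimization," arXiv:2609.24423.
9. J. Weibel, P. Gaillard, W. Koolen, and A. Taylor, "An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles," arXiv:2610.37845.
10. V. Mirrokni, R. Paes Leme, A. Vladu, and S. C. Wong, "Tight bounds for approximate Carathéodory and beyond," arXiv:1512.08602.
11. A. Assos, I. Attias, Y. Dagan, C. Daskalakis, and M. Fishelson, "Online learning and solving infinite games with an ERM oracle," arXiv:2307.01689.
12. R. C. James, "Some self-dual properties of normed linear spaces," Ann. Math. Studies **69**, 159–175 (1972).
13. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).
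14. B. Woodworth and N. Srebro, "Lower bound for randomized first order convex optimization," arXiv:1709.03594.
15. Yu. Nesterov, "Primal-dual subgradient methods for convex problems," Math. Program. **120**, 221–259 (2009).
16. F. Albiac and N. J. Kalton, *Topics in Banach Space Theory* (Springer, New York, 2006).
17. K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," Invent. Math. **115**, 463–482 (1994).
18. Yu. Nesterov, "Complexity bounds for primal-dual methods minimizing the model of objective function," Math. Program. **171**, 311–330 (2018).
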